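# Short Horizons, Few Scenarios: Faster Robust Influence Maximization with More Edge Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study single-stage robust influence maximization in the model of Wilder, Yadav, Immorlica, Rice and Tambe. Each of the $m$ edges of an $n$-node network has one of $d$ types, an adversary picks each type's propagation probability from an interval, and influence spreads for $T$ stages. Their $(1-1/e,\epsilon)$-minimax robust algorithm examines $(2nmT/\epsilon)^d$ scenarios, so it is polynomial only for constant $d$. We obtain the same approximation, measured against a greedy benchmark evaluated on a grid, from $N=\big(O(T\log(nT/\epsilon)/\epsilon)\big)^d$ scenarios in randomized time $\tilde O(N(n+m)/\epsilon^5)$. For fixed $\epsilon$, this is nearly linear when $d$ is constant and $T$ is polylogarithmic, and polynomial whenever $d=O(\log n/\log(T\log n))$. Assuming randomized Gap-ETH, this bound on $d$ is best possible for horizons between a large constant and $\sqrt n$, even with one seed.

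**Keywords**

Robust influence maximization, zero-sum games, parameterized complexity

## 1. INTRODUCTION

A peer-led health campaign trains a few people and relies on them to pass its message along. The organizer rarely knows how likely one friend is to persuade another. She may only be able to sort relationships into types and give a plausible range for each. Wilder et al. [19] model this situation as a game in which she picks a random seed set and an adversary picks the parameters. Their main theorem approximates her minimax strategy to a factor $1-1/e$ with additive error $\epsilon$. The factor is the best one can hope for, since maximum coverage is a special case [6]. Their algorithm, however, leaves two difficulties.

The first is *network size*. The algorithm runs the ellipsoid method over $(2nmT/\epsilon)^d$ parameter settings. With three types and a sparse network, that is on the order of $n^6$ influence functions.

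The second is the *number of types*. The running time is polynomial only for constant $d$, while the hardness result cited in [19] allows a separate type for every edge [9]. This leaves open where tractability ends.

**Overview of results:** Both difficulties are governed by the horizon $T$, which equals 5 in the robustness experiments of [19]. We work in the setting of their main theorem: seeds are chosen once and every seed attends. Theorem 1 gives a randomized algorithm that uses $O(T\log(nT/\epsilon)/\epsilon)$ values per type and spends nearly linear time per scenario. For fixed $\epsilon$, the comparison is as follows.

| | Wilder et al. [19] | This paper |
|---|---|---|
| Grid values per type | $\Theta(nmT)$ | $O(T\log (nT))$ |
| Time for fixed $d$ and polylogarithmic $T$ | $(nm)^{\Theta(d)}$ | $(n+m)\,\mathrm{polylog}\,n$ |
| Types allowed in polynomial time | $O(1)$ | $O(\log n/\log(T\log n))$ |

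In both papers, the factor $1-1/e$ refers to payoffs normalized by a greedy solution computed at the points of the respective grid. When payoffs are normalized by the true optimum, both guarantees become $(1-1/e)^2$. Section 3 explains this point.

Theorem 2 shows that the last row cannot be improved under randomized Gap-ETH, for horizons between a large constant and $\sqrt n$. For a sufficiently large constant horizon, the threshold is therefore $\Theta(\log n/\log\log n)$ types. Our results are theoretical, and we report no experiments.

## 2. INFLUENCE MAXIMIZATION WITH A HORIZON

**Problem overview:** We are given a directed graph $G=(V,E)$ with $n\ge2$ nodes and $m\ge1$ edges, a budget $1\le K\le n$, and a horizon $T\ge1$. The influencer picks a seed set from $\mathcal A=\{S\subseteq V:|S|=K\}$. Real arithmetic and uniform random draws take unit time.

**Influence model:** Each edge has one of $d\le m$ types. Type $i$ has a parameter $\theta_i$, and $\theta_e$ denotes the parameter of the type of edge $e$. The edge's propagation probability is
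$$p_e=\theta_e-w/2+wU_e,$$
where $w\ge0$ is a known width and the $U_e$ are independent and uniform on $[0,1]$. The single-stage analysis of [19] replaces $p_e$ by its mean, which is the case $w=0$.

Seeds are influenced at time 0. In each of the stages $1,\dots,T$, every previously influenced node tries each outgoing edge $e$ and succeeds independently with probability $p_e$. Equivalently, given $\mathbf p$, the edges have independent *delays* $\Delta_e\in\{1,2,\dots,\infty\}$ with
$$\Pr[\Delta_e\le s]=1-(1-p_e)^s.$$
A node is influenced exactly when some path from a seed reaches it with total delay at most $T$.

**Objective:** Let $f(S,\mathbf p)$ be the expected number of influenced nodes given $\mathbf p$, and let $g_S(\theta)$ be its average over the $U_e$. As an average of coverage functions, $g_S(\theta)$ is monotone and submodular in $S$ [11]. Write $g_{OPT}(\theta)=\max_{S\in\mathcal A}g_S(\theta)$, so that $K\le g_{OPT}\le n$. For a distribution $x$ over seed sets, write $g_x=\sum_S x_Sg_S$.

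We use the fact that greedy selection achieves a $1-1/e$ fraction of the maximum of a nonnegative monotone submodular function under a cardinality constraint [15].

## 3. UNCERTAINTY

The adversary chooses $\theta$ from $\mathcal P=\prod_{i=1}^d[a_i,b_i]$, where $[a_i,b_i]\subseteq[w/2,1-w/2]$. Performance is measured against a positive *benchmark* $g_B(\theta)$. The payoff and the value of the game are
$$R_B(x,\theta)=\frac{g_x(\theta)}{g_B(\theta)},\qquad v_B=\sup_x\inf_{\theta\in\mathcal P}R_B(x,\theta).$$

**DEFINITION 1** (following [19]). *A mixed strategy $x$ is $(\alpha,\epsilon)$-minimax robust for $g_B$ if $R_B(x,\theta)\ge\alpha v_B-\epsilon$ for all $\theta\in\mathcal P$.*

The natural benchmark $g_{OPT}$ is hard to compute, so [19] uses the spread $g_G$ of the greedy seed set. Their algorithm evaluates $g_G$ on a grid, and their Lemma 1 asserts that $g_G$ is Lipschitz. That assertion needs care, because greedy can change its choices abruptly.

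**Example 1:** Let $K=2$, $T=1$ and $w=0$. Nodes $v$ and $v'$ have probability-one edges to disjoint sets of $2k$ nodes, and $u$ has probability-one edges to half of each set. Also, $v$ has an edge of probability $1/2$ and $u$ has an edge of uncertain probability $\theta$, each to a new node. For $\theta<1/2$, greedy picks $v,v'$ and obtains $4k+5/2$. For $\theta>1/2$, it picks $u,v$ and obtains $3k+5/2+\theta$. Hence $g_G$ is discontinuous.

The argument of [19] thus applies to the benchmark that runs greedy at a nearby grid point. Our algorithm computes a benchmark of this kind on its own grid. It also accepts other benchmarks, including $g_G$ itself, provided that their approximate maxima over the grid cells are supplied. We do not claim that these maxima can be computed efficiently for $g_G$.

## 4. RELATED WORK

Three lines of research bear on our results. The first concerns sensitivity to edge probabilities. He and Kempe [9] and Chen et al. [4] give every edge its own interval, and He and Kempe prove strong hardness for choosing a single robust seed set. Chen et al. [4, Lemma 5] show that multiplying probabilities by $1+\lambda$ multiplies spread by at most $(1+\lambda)^n$. Our Lemma 1 is the analogue for repeated attempts, with the horizon in the exponent. The closest results on continuous parameter sets are [19] and Kalimeris et al. [10], who use $\tilde O(d(nmd/\epsilon)^d)$ scenarios for a hyperparametric model with an unnormalized objective. Both rely on additive Lipschitz bounds and so use polynomially many values per parameter.

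The second line solves games with a finite list of scenarios. Multiplicative weights [7] can be combined with an approximate best response, as shown by Krause et al. [12] and Chen et al. [3]. Our Lemma 5 applies their method.

The last line gives fast algorithms for known parameters. We use the reverse sampling of Borgs et al. [1] and a halving search for the sample size, as in Tang et al. [17]. Seddighin [16] and Zhang [20] recently removed the factor $K$ from the running time. We adopt Zhang's device of stopping searches at a few random reserved seeds, which has a precursor in Guo et al. [8]. Our Lemma 3 is Zhang's argument, restated for paths with delays. The reserved seeds do not depend on $\theta$, so one choice serves every scenario.

The new elements here are the polylogarithmic discretization for short horizons, the resulting running time for the continuous game, and the matching lower bound.

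## 5. ROBUSTNESS FROM FEW SCENARIOS

Fix $0<\epsilon<1$, and put
$$\eta=\epsilon/16,\qquad h=\min(T,n),\qquad \delta=\eta/(nmT).$$
We first shrink the adversary's strategy space, then estimate the payoffs, and finally solve the estimated game.

**A geometric grid:** Payoffs are ratios, so only relative changes in spread matter. These are controlled by the length of a successful path.

**LEMMA 1.** *If $0<\lambda\le1$ and $p'_e\ge\lambda p_e$ for every edge, then $f(S,\mathbf p')\ge\lambda^h f(S,\mathbf p)$.*

PROOF. The function $p\mapsto1-(1-p)^s$ is increasing and concave, and it vanishes at 0. Hence
$$1-(1-p'_e)^s\ge\lambda\big(1-(1-p_e)^s\big)\quad\text{for all }s\ge1.$$
So the delays under $\mathbf p'$ are stochastically no larger than those obtained by drawing delays under $\mathbf p$ and then deleting each edge independently with probability $1-\lambda$. Before the deletions, fix for every influenced node a simple path from $S$ of total delay at most $T$. This path has at most $h$ edges, so it survives with probability at least $\lambda^h$. Summing over nodes gives the claim. $\square$

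The grid values of type $i$ are $a_i$ and those numbers $w/2+\delta e^{j\eta/h}$, $j=0,1,\dots$, that lie in $[a_i,b_i]$. Let $\mathcal P^*$ be the product of these sets. Its size is
$$N\le\left(2+\frac{16h}{\epsilon}\ln\frac{16nmT}{\epsilon}\right)^d.$$
Let $\theta^\downarrow$ be $\theta$ with every coordinate rounded down to the grid. The *cell* of a grid point consists of all $\theta$ that round to it.

**LEMMA 2.** *For every nonempty $S$ and every $\theta\in\mathcal P$,*
$$g_S(\theta^\downarrow)\le g_S(\theta)\le e^{2\eta}g_S(\theta^\downarrow).$$
*The same bounds hold for every $g_x$ and for $g_{OPT}$.*

PROOF. Condition on all $U_e$, and let $\mathbf p$ and $\mathbf p^\downarrow$ be the probabilities under $\theta$ and $\theta^\downarrow$. The left inequality is Lemma 1 with $\lambda=1$.

For the right inequality, let $\mathbf p'$ result from rounding only the coordinates with $\theta_i-w/2\ge\delta$. Each such $\theta_i-w/2$ keeps at least an $e^{-\eta/h}$ fraction of its value, and therefore so does each $p_e$. Lemma 1 gives $f(S,\mathbf p)\le e^\eta f(S,\mathbf p')$.

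Rounding the other coordinates changes each probability by at most $\delta$. At most $mT$ attempts matter, so the processes under $\mathbf p'$ and $\mathbf p^\downarrow$ can be coupled to agree except with probability $mT\delta$. Since $f\ge1$,
$$f(S,\mathbf p')\le f(S,\mathbf p^\downarrow)+nmT\delta\le e^\eta f(S,\mathbf p^\downarrow).$$
Now average over the $U_e$. Both inequalities are preserved by mixtures and maxima. $\square$

The algorithm needs just one benchmark value per cell.

**DEFINITION 2.** *Let $\bar g_B(\theta)$ be the supremum of $g_B$ on the cell of $\theta\in\mathcal P^*$. A table for $g_B$ is a list of numbers $B(\theta)$, $\theta\in\mathcal P^*$, such that*
$$e^{-2\eta}\bar g_B(\theta)\le B(\theta)\le\bar g_B(\theta),\tag{1}$$
$$g_{OPT}(\theta)/2\le B(\theta)\le2g_{OPT}(\theta).\tag{2}$$

If $(1-1/e)g_{OPT}\le g_B\le g_{OPT}$, then (2) follows from (1) and Lemma 2.

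**Estimating payoffs:** Fix an accuracy $0<\xi\le1/20$ and let $r=\lfloor\xi K\rfloor$. Give node $v$ the cost $c(v)=1+\mathrm{indeg}(v)$, and let $M=\sum_vc(v)=n+m$. Form a set $H$ from $r$ independent draws, each selecting $v$ with probability $c(v)/M$. Call a set *anchored* if it equals $H\cup Y$ with $|Y|\le K-r$. *Anchored greedy* starts from $H$ and makes $K-r$ greedy choices.

A *sample* at $\theta$ is generated as follows. Pick a uniform target node and run Dijkstra's algorithm backward from it, up to distance $T$, drawing each delay when its edge is first scanned. If the next node to be scanned lies in $H$, stop and mark the sample.

An anchored set $S$ *covers* the sample if the sample is marked or $S$ contains a scanned node. This happens exactly when $S$ influences the target, and so has probability $g_S(\theta)/n$. The *size* of the sample is 1 plus the total cost of its scanned nodes. Generating it takes $O(\log n)$ time per unit of size.

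**LEMMA 3** (after Zhang [20]). *(a) For every nonnegative monotone submodular $F$, some anchored set has value at least $(1-\xi)\max_{S\in\mathcal A}F(S)$.*

*(b) The expected size of a sample at $\theta$, including the randomness of $H$, is at most $1+\frac{M\,g_{OPT}(\theta)}{(r+1)n}$.*

PROOF. (a) Order a maximizing set greedily, so that its marginal gains are nonincreasing. Its first $K-r$ elements keep at least a $1-r/K$ fraction of its value, and adding $H$ does not lower the value.

(b) Fix the target and all delays. Let $v_1,\dots,v_k$ be the order in which an uninterrupted search scans nodes, and put $C_j=\sum_{i\le j}c(v_i)$. The actual search scans $v_j$ only if $H$ misses $v_1,\dots,v_j$. The expected scanned cost is therefore at most
$$\sum_jc(v_j)\Big(1-\frac{C_j}M\Big)^r\le\int_0^{C_k}\Big(1-\frac sM\Big)^rds=\frac M{r+1}\left[1-\Big(1-\frac{C_k}M\Big)^{r+1}\right].$$
The bracket is the probability that $r+1$ cost-weighted random seeds influence the target. Since $r+1\le K$, its average over targets and delays is at most $g_{OPT}(\theta)/n$. $\square$

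Put $\Lambda=K\ln(n+1)+\ln\big(40N(\log_2n+3)\big)$. At each grid point $\theta$, run rounds $\tau=n,n/2,n/4,\dots$. Round $\tau$ draws $\lceil3n\Lambda/(\xi^2\tau)\rceil$ fresh samples and estimates the spread of an anchored set by $n$ times the fraction it covers. Stop at the first round in which anchored greedy attains an estimate of at least $\tau$. Keep that round's samples, and write $\hat g_S(\theta)$ for its estimates and $\hat g_G(\theta)$ for its greedy value.

**LEMMA 4.** *With probability at least $9/10$, the samples drawn have total size $O(NM\xi^{-3}\log(nN))$, and for every $\theta\in\mathcal P^*$ and every anchored $S$,*
$$|\hat g_S(\theta)-g_S(\theta)|\le2\xi g_{OPT}(\theta),\tag{3}$$
$$(1-1/e)(1-3\xi)g_{OPT}(\theta)\le\hat g_G(\theta)\le(1+2\xi)g_{OPT}(\theta).\tag{4}$$

PROOF. Imagine that the samples for all rounds with $\tau>1/4$ are drawn in advance. There are at most $\log_2n+3$ such rounds per grid point, and at most $(n+1)^K$ anchored sets. A binomial variable with mean at most $\mu$ deviates from its mean by more than $\xi\mu$ with probability at most $2e^{-\xi^2\mu/3}$. So, given $H$, a fixed estimate has error above $\xi\max(g_{OPT},\tau)$ with probability at most $2e^{-\Lambda}$. With probability at least $19/20$ no estimate does. Assume this event.

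In a round with $\tau\le g_{OPT}/2$, Lemma 3(a) shows that anchored greedy attains at least
$$(1-1/e)(1-2\xi)g_{OPT}\ge g_{OPT}/2\ge\tau.$$
Hence the search stops at some $\tau>g_{OPT}/4$. In the stopping round, $\tau\le g_{OPT}+\xi\max(g_{OPT},\tau)$, which forces $\tau\le2g_{OPT}$. This gives (3). Combining (3) with Lemma 3(a) and the greedy guarantee gives (4).

It remains to bound the size of all rounds with $\tau>g_{OPT}(\theta)/4$. This is a deterministic set of rounds, containing $O(n\Lambda/(\xi^2g_{OPT}(\theta)))$ samples at $\theta$. Using Lemma 3(b), $g_{OPT}\ge K$ and $r+1>\xi K$, their unconditional expected size is
$$O\left(\frac\Lambda{\xi^2}\Big(\frac nK+\frac M{\xi K}\Big)\right)=O\big(M\xi^{-3}\log(nN)\big).$$
Sum over the grid and apply Markov's inequality with failure probability $1/20$. $\square$

**Solving the game:** The adversary now runs multiplicative weights against anchored greedy.

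**Algorithm 1**

1. Build $\mathcal P^*$, draw $H$, and compute the estimates $\hat g$.
2. If no table is supplied, set $B(\theta)=\hat g_G(\theta)$. Write $\hat R(S,\theta)=\hat g_S(\theta)/B(\theta)$.
3. For $j=1,\dots,J$, where $J=\lceil\xi^{-2}\ln(2N)\rceil$:
   - let $y_j$ be the distribution on $\mathcal P^*$ proportional to $\exp\big(-\xi\sum_{i<j}\hat R(S_i,\theta)\big)$;
   - obtain $S_j$ by running anchored greedy on $\sum_\theta y_j(\theta)\hat R(\cdot,\theta)$.
4. Return the uniform distribution $x$ on $S_1,\dots,S_J$, each padded to size $K$.

**LEMMA 5.** *Suppose that (2) and (3) hold, and let $v^*=\max_{x'}\min_{\theta\in\mathcal P^*}g_{x'}(\theta)/B(\theta)$. Then for every $\theta\in\mathcal P^*$,*
$$g_x(\theta)/B(\theta)\ge(1-1/e)v^*-11\xi.$$

PROOF. By (2), $v^*\le2$. By (2) and (3), for anchored $S$ the number $\hat R(S,\theta)$ lies in $[0,3]$ and within $4\xi$ of $g_S(\theta)/B(\theta)$.

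Against $y_j$, some set in $\mathcal A$ has true payoff at least $v^*$. By Lemma 3(a), some anchored set has true payoff at least $v^*-2\xi$, and hence estimated payoff at least $v^*-6\xi$. The estimated payoff is a weighted coverage function, so greedy achieves
$$\sum_\theta y_j(\theta)\hat R(S_j,\theta)\ge(1-1/e)v^*-4\xi.$$
For losses in $[0,3]$ and learning rate $\xi$, the regret bound for exponential weights [2, Theorem 2.2] states that for every $\theta\in\mathcal P^*$,
$$\frac1J\sum_j\hat R(S_j,\theta)\ge\frac1J\sum_j\sum_{\theta'}y_j(\theta')\hat R(S_j,\theta')-\frac{\ln N}{\xi J}-\frac{9\xi}8.$$
The last two terms total at most $3\xi$. Returning to true payoffs costs another $4\xi$, and padding does not lower spread. $\square$

**THEOREM 1.** *In the single-stage model of Section 2, run Algorithm 1 with $\xi=\epsilon/22$. With probability at least $9/10$, it takes time*
$$O\big(N(n+m)\,\epsilon^{-5}\log^3(nN)\big)$$
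*and returns a distribution $x$ on $O(\epsilon^{-2}\log(2N))$ seed sets with the following guarantees.*

*(a) If a table for $g_B$ is supplied, then $x$ is $(1-1/e,\epsilon)$-minimax robust for $g_B$.*

*(b) If no table is supplied, then $x$ is $(1-1/e,\epsilon)$-minimax robust for the greedy benchmark $\hat g_G(\theta^\downarrow)$, which lies between $(1-1/e-\epsilon)g_{OPT}(\theta)$ and $(1+\epsilon)g_{OPT}(\theta)$. Moreover, $x$ is $((1-1/e)^2,\epsilon)$-minimax robust for $g_{OPT}$.*

PROOF. Assume the conclusions of Lemma 4. Greedy can keep marginal gains in a heap and update them only when a sample is first covered. One run then takes $O(\log n)$ time per node and per unit of sample size. There are $J$ runs in step 3, which gives the time bound.

(a) Suppose that some strategy $x'$ has payoff at least $v'\ge0$ throughout $\mathcal P$. For $\theta$ in the cell of a grid point $\theta^*$, Lemma 2 gives
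$$g_{x'}(\theta^*)\ge e^{-2\eta}g_{x'}(\theta)\ge e^{-2\eta}v'g_B(\theta).$$
Taking the supremum over the cell and using (1) shows that $v^*\ge e^{-2\eta}v_B$. In particular, $v_B\le3$. For every $\theta\in\mathcal P$, Lemma 2, (1) and Lemma 5 now give
$$R_B(x,\theta)\ge e^{-2\eta}\frac{g_x(\theta^\downarrow)}{B(\theta^\downarrow)}\ge e^{-2\eta}\big((1-1/e)v^*-11\xi\big).\tag{5}$$
The right side is at least
$$(1-1/e)e^{-4\eta}v_B-11\xi\ge(1-1/e)v_B-8\eta-11\xi=(1-1/e)v_B-\epsilon.$$

(b) The benchmark $g_B(\theta)=\hat g_G(\theta^\downarrow)$ is constant on cells, so (1) holds, and (4) implies (2). Thus the argument for (a) applies. By (4) and Lemma 2,
$$\kappa_1g_{OPT}\le g_B\le\kappa_2g_{OPT},\qquad \kappa_1=(1-1/e)(1-3\xi)e^{-2\eta},\quad\kappa_2=1+2\xi,$$
which implies the stated range. Let $v_{OPT}\le1$ be the value of the game for $g_{OPT}$. Then $v_B\ge v_{OPT}/\kappa_2$ and $\kappa_1/\kappa_2\ge(1-1/e)(1-5\xi-2\eta)$. Therefore
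$$\frac{g_x(\theta)}{g_{OPT}(\theta)}\ge\kappa_1\left((1-1/e)\frac{v_{OPT}}{\kappa_2}-\epsilon\right)\ge(1-1/e)^2v_{OPT}-\epsilon.\qquad\square$$

Substituting the bound on $N$ gives the following running times. Part (ii) uses $d\log\log n\le d^2+(\log\log n)^2$.

**COROLLARY 1.** *For fixed $\epsilon$, the time in Theorem 1 is (i) $(n+m)\,\mathrm{polylog}\,n$ for fixed $d$ and polylogarithmic $T$; (ii) $2^{O(d^2)}(n+m)n^{o(1)}$ for fixed $T$; and (iii) polynomial whenever $d=O(\log n/\log(T\log n))$.*

The value of the game may be smaller than $\epsilon$, in which case an additive guarantee says nothing. Because the grid is small, this error can be made multiplicative without affecting Corollary 1.

**COROLLARY 2.** *At the cost of a factor $O(N^5)$ in time, the $(1-1/e,\epsilon)$ guarantees of Theorem 1 can be replaced by $(1-1/e-\epsilon,0)$.*

PROOF. Mixing uniformly over one optimal set per grid point shows that $v^*\ge1/(2N)$. Take $\xi=\epsilon/(44N)$, so that $11\xi\le\epsilon v^*/2$. We may assume $\epsilon<1-1/e$. Then (5) is at least $e^{-4\eta}(1-1/e-\epsilon/2)v_B\ge(1-1/e-\epsilon)v_B$. $\square$

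## 6. A MATCHING LOWER BOUND

We now show that Corollary 1(iii) allows as many types as possible. We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [5, 13]. It asserts that there are constants $\gamma,\delta_0>0$ with the following property. Given a 3-CNF formula with $\nu$ variables and $O(\nu)$ clauses, no bounded-error algorithm running in time $O(2^{\delta_0\nu})$ can distinguish a satisfiable formula from one in which every assignment violates at least a $\gamma$ fraction of the clauses.

Our instances have $K=1$ and $w=0$, so $g_G=g_{OPT}$. Anchored greedy is also exact when $K=1$, so the benchmark in Theorem 1(b) is within a factor $1\pm O(\epsilon)$ of $g_{OPT}$. For a small constant $\epsilon$, Algorithm 1 therefore returns a $(0.6,0.01)$-minimax robust strategy for $g_{OPT}$ on such instances. This is the task that we prove hard.

**Threshold networks:** A *network* is an acyclic graph with one source and one sink, in which all source–sink paths have the same length, called its *depth*. It *fires* if some such path has delay 1 on every edge. Networks joined in series fire when all parts fire. Networks of equal depth joined in parallel fire when some part fires. We always compose fresh copies, so the parts are independent. A *sure* edge has a type with interval $[1,1]$.

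The next lemma lets one type encode one of $q$ levels. Its second construction uses the amplification of Moore and Shannon [14] in the form given by Valiant [18].

**LEMMA 6.** *Fix $0<\zeta<1$. For every $q\ge2$ there are values $t_1,\dots,t_q\in[0,1]$ and networks $W_1,\dots,W_q$ of equal depth, made of sure edges and edges of one other type, such that when that type has value $t_b$,*
$$\Pr[W_b\text{ fires}]\ge1-\zeta,\qquad\sum_{a<b}\Pr[W_a\text{ fires}]\le\zeta.$$
*They can be built with either (i) depth 2 and size $2^{O(q)}$, or (ii) depth and size at most $q^{c}$ for a constant $c=c(\zeta)\ge 1$, in time polynomial in the size bound.*

PROOF. A *strand* is an edge of the free type followed by a sure edge.

(i) Let $C=\lceil2/\zeta\rceil$. Let $W_a$ consist of $C^{2a}$ parallel strands, and put $t_b=C^{1-2b}$. At $t_b$, the network $W_b$ fails with probability at most $e^{-C}\le\zeta$. The sum is at most $\sum_{a<b}C^{2a+1-2b}\le2/C\le\zeta$.

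(ii) Let $\phi=(\sqrt5-1)/2$, and define $t_b$ by $(1-t_b)^{b-1/2}=1-\phi$. Start $W_a$ as $a$ parallel strands. At $t_b$ it fires with probability $1-(1-\phi)^{a/(b-1/2)}$. This is at least $\phi+\Omega(1/q)$ for $a=b$ and at most $\phi-\Omega(1/q)$ for $a<b$.

One round of amplification joins two copies in series and then two of these pairs in parallel. It doubles the depth, quadruples the number of edges, and maps the firing probability $p$ to $\psi(p)=1-(1-p^2)^2$. The map $\psi$ is increasing, with $\psi(p)<p$ on $(0,\phi)$ and $\psi(p)>p$ on $(\phi,1)$. Also $\psi'(\phi)>3/2$ and $\psi'(0)=\psi'(1)=0$.

Hence $O(\log q)$ rounds move the probabilities out of a fixed neighborhood of $\phi$. A constant number of further rounds moves them into a neighborhood of 0 or 1 in which every round halves the error. Another $O(\log q)$ rounds reduce all errors to $\zeta/q$. $\square$

**THEOREM 2.** *Assume randomized Gap-ETH. There is a constant $T_0$ for which the following holds. Let $T(n)$ be computable in time $\mathrm{poly}(n)$, with $T_0\le T(n)\le\sqrt n$ for large $n$, and let*
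$$d(n)=\omega\left(\frac{\log n}{\log(T(n)\log n)}\right).$$
*Then no randomized polynomial-time algorithm finds, with probability at least $2/3$, a $(0.6,0.01)$-minimax robust strategy for $g_{OPT}$ on every instance with $n$ nodes, horizon $T(n)$, at most $d(n)$ types, $K=1$ and $w=0$.*

PROOF. Put $\beta=10^{-3}$ and $\lambda=\lceil2/\gamma\rceil$. Choose an integer $k\ge2$ with $(1-\gamma/2)^k\le\beta/2$, and set
$$\zeta=\min\{1/(20k),\ \beta/(12\lambda)\},\qquad T_0=4k+2.$$
Take a formula with $\nu$ variables and $\mu=O(\nu)$ clauses. By repeating all clauses, assume $\mu\ge1000$. Let $n=2^{\lceil\delta_1\nu\rceil}$ for a small constant $\delta_1>0$ chosen at the end, and let $T=T(n)$. Let $q$ be the largest power of two that is at most $\max(T,\log_2n)^{1/(2c+2)}$. Use construction (i) of Lemma 6 if $T\le\log_2n$, and construction (ii) otherwise. Throughout, $\nu$ is large.

*Encoding assignments.* Split the variables into groups of $\log_2q$, adding dummy variables if needed. Number the assignments to each group by *labels* $1,\dots,q$. Give each group two types, both with interval $[0,1]$. We build four kinds of network.

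- The network for label $a$ of a group is $W_a$ on its first type in series with $W_{q+1-a}$ on its second.
- The network for a literal joins in parallel the networks of all labels that make it true.
- The network for a clause joins in parallel the networks of its distinct literals.
- The *conflict network* of a variable $z$ joins the networks of $z$ and $\neg z$ in series.

For a given $\theta$, let $\pi_\ell$ be the firing probability of the network for literal $\ell$. Let $A$ be the average firing probability of the clause networks, and let
$$I=\frac1\mu\sum_{\text{clauses }C}\ \sum_{\text{variables }z\text{ of }C}\pi_z\pi_{\neg z}.$$

Suppose the formula has a satisfying assignment. If it gives a group the label $b$, set that group's types to $t_b$ and $t_{q+1-b}$. Label $b$ then fires with probability at least $1-2\zeta$. The firing probabilities of smaller labels sum to at most $\zeta$ because of the first type, and those of larger labels sum to at most $\zeta$ because of the second. So true literals have $\pi_\ell\ge1-2\zeta$ and false literals have $\pi_\ell\le2\zeta$. Thus $A\ge1-2\zeta$ and $I\le6\zeta$, and at these parameters
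$$A^k\ge0.9,\qquad\lambda I\le\beta/2.\tag{6}$$

Suppose instead that every assignment violates at least a $\gamma$ fraction of the clauses, and fix any $\theta$. Select each literal $\ell$ independently with probability $\pi_\ell$. The expected fraction of clauses containing a selected literal is $A$. Choose an assignment that makes true every selected literal whose negation is unselected. It satisfies every clause containing a selected literal, unless that clause has a variable with both literals selected. Taking expectations gives $A\le1-\gamma+I$. If $I\le\gamma/2$ then $A^k\le\beta/2$, and otherwise $\lambda I\ge1$. Hence
$$A^k\le\beta/2+\lambda I\quad\text{for every }\theta.\tag{7}$$

*The graph.* Create five *hubs* $s_0,\dots,s_4$ and four more types with parameters $\sigma_1,\dots,\sigma_4\in[0,1]$. A *branch* is a network whose source is a hub and whose other nodes are private, extended by sure edges to depth exactly $T-1$.

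- For $j=1,\dots,4$ and each $k$-tuple of clauses, $s_j$ has 1000 branches. Each is an edge with parameter $\sigma_j$ in series with the $k$ clause networks.
- For each clause and each of its variables, $s_0$ has $1000\lambda\mu^{k-1}$ branches formed from that variable's conflict network.
- In addition, $s_0$ has $\mu^k$ branches of sure edges.

Let $L$ be the number of nodes created so far. Give the sink of every branch sure edges to $L$ private leaves.

We check that this fits the size limits. Under construction (i), a branch before extension has depth at most $4k+1\le T-1$ and size $2^{O(\sqrt{\log n})}$. Under construction (ii), it has depth and size $O(q^{c+1})=O(\sqrt T)$, which is below $T-1$ for large $n$ because $T>\log_2n$. There are $O(\mu^k)=\mathrm{polylog}\,n$ branches and $T\le\sqrt n$, so the graph has at most $n^{1/2+o(1)}$ nodes. Add isolated nodes to reach exactly $n$. The number of types is at most
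$$2\lceil\nu/\log_2q\rceil+5=O\big(\log n/\log(T\log n)\big)\le d(n).$$

Every path from a hub to a leaf has exactly $T$ edges. So a hub influences the leaves of one of its branches exactly when that branch fires. Any node other than a hub reaches at most $2L$ nodes. Put $Z=1000\mu^kL$, so that $L/Z\le\beta^2$. Then
$$\beta+\lambda I\le g_{s_0}/Z\le\beta+\lambda I+\beta^2,$$
$$\sigma_jA^k\le g_{s_j}/Z\le\sigma_jA^k+\beta^2\quad(1\le j\le4),$$
and $g_v/Z\le2\beta^2$ for every other node $v$. In particular, some hub is optimal at every $\theta$.

*Reading off the answer.* Let $x$ be $(0.6,0.01)$-minimax robust.

If every assignment violates a $\gamma$ fraction of the clauses, then (7) shows that $s_0$ is optimal at every $\theta$, so the game has value 1. When all $\sigma_j=0$, every other node has payoff at most $2\beta$. Therefore
$$x_{s_0}\ge0.6-0.01-0.002=0.588.$$

If the formula is satisfiable, the uniform distribution on hubs shows that the value is at least $1/5$. So $x$ has payoff at least $0.11$ everywhere. For each $j\ge1$, take the parameters in (6), with $\sigma_j=1$ and the other three $\sigma$'s equal to 0. Then $g_{s_j}/Z\ge0.9$, while every other node has spread at most $2\beta Z$ and hence payoff at most $0.003$. It follows that $x_{s_j}\ge0.107$ for each $j$, and so
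$$x_{s_0}\le1-4(0.107)=0.572.$$

Comparing $x_{s_0}$ with $0.58$ distinguishes the two cases. A polynomial-time algorithm would do so in time $n^{O(1)}=2^{O(\delta_1\nu)}$, where the constant in the exponent does not depend on $\delta_1$. For small enough $\delta_1$, this contradicts Gap-ETH. $\square$

## 7. CONCLUSION

The cost of single-stage robust influence maximization depends on how long influence has to spread. For fixed accuracy, $O(T\log(nT))$ values per type suffice, and each scenario can be processed in nearly linear time. This gives the $1-1/e$ minimax guarantee, against a grid-evaluated greedy benchmark, in nearly linear time for a fixed number of types and a polylogarithmic horizon. It remains polynomial up to $O(\log n/\log(T\log n))$ types. Under randomized Gap-ETH, no polynomial-time algorithm handles asymptotically more for horizons between a large constant and $\sqrt n$. We have not addressed the multistage adaptive problem of [19].
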